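# Overparameterization in Synthesis: Rounds and Candidate Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counterexample-guided inductive synthesis (CEGIS), a learner proposes candidate programs until an oracle accepts one. Expressive grammars invite overfitting, and a common remedy is to try small candidates first. We ask the opposite question: once the possible targets are fixed, how expressive *must* the candidates be for synthesis to finish in $R$ rounds?

Over a broad range of parameters, $k$ targets on $N$ inputs can require $k^{(1-o(1))J}$ candidates, where $J=\ln(N/\ln k)/\ln(R/\ln k)$. This holds for every candidate language and for learners with unlimited computing power. The exponent is optimal up to a factor of $3+o(1)$. If the learner may also evaluate the target on inputs of its choice, the optimal exponent is $(1+o(1))J$.

For $n$-input circuits of size $s\ge4n^2$ and $s^2\le R\le2^n$, candidates of size $\Theta(sn/\log R)$ are necessary and sufficient. Among six standard grammars of integer predicates, five allow polynomially many rounds with polynomial-size candidates, and the sixth does not.

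## 1 Introduction

A syntax-guided synthesis (SyGuS) problem [1] consists of a specification and a grammar. Many solvers use CEGIS [22], in which a learner proposes an expression and a verification oracle either accepts it or returns a counterexample. Each exchange is a *round*.

Padhi, Millstein, Nori and Sharma [21] observed that enlarging the grammar often increases the number of rounds. They attributed this to overfitting, and proved no-free-lunch theorems in terms of the number of functions that a grammar expresses. Their remedies, PLearn and hybrid enumeration, give small subgrammars a chance to succeed early.

However, a grammar plays two roles. It contains the *targets* that the learner may have to find, and the *candidates* that it may propose along the way. The theorems of [21] enlarge both sets together. We hold the targets fixed and ask how large the candidate set has to be.

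**Overparameterization.** A learner needs many more candidates than there are targets. With $n$-bit inputs, polynomial-size targets and polynomially many rounds, its candidates may need about $n/\log n$ times as many bits as a target. Voting algorithms are known to incur this overhead [7]. We prove that no other algorithm or representation avoids it.

**A Sharp Count.** The obstacle is a function that is not a target, but that some target fits on any $R$ of its examples. An oracle can imitate such a function for $R$ rounds unless the learner is able to propose it. We determine the asymptotic exponent of the largest possible number of these functions. The upper bound uses an entropy argument, since voting loses a factor of two.

**Contributions.** Our results are as follows.

- (§3) We determine the necessary overparameterization up to a constant factor, and with the exact leading constant for learners that can evaluate the target.
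- (§4.1) We prove a tight tradeoff between rounds and candidate size for circuits.
- (§4.2) We characterize the Boolean-closed grammars for which rounds and candidate size can both be polynomial. This separates Peano from the other five grammars of [21].

## 2 Motivation

Suppose the target has the form `(= (mod x p) r)`, with $0\le r<p\le10^6$. There are fewer than $2^{39}$ such predicates. A learner that always proposes the majority vote of the surviving targets finishes within 40 rounds, but its candidates are enormous. Could short candidates suffice if we allowed 1000 rounds?

Fix an integer $0\le a<2^{1000}$, and suppose that no candidate agrees with `(= x a)` throughout this range. The oracle can then refute every candidate with an example of `(= x a)`.

That predicate is not a target, yet the answers remain legal for 1000 rounds. Indeed, the product of $|x-a|$ over the negative examples $x$ is below $2^{10^6}$, and $2^{10^6}\le\operatorname{lcm}(1,\dots,10^6)$ [19]. Hence some $p\le10^6$ divides none of the differences. The target $x\equiv a\pmod p$ fits every answer.

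Thus the learner needs a different candidate for each $a$. To find a 39-bit target in 1000 rounds, it must be able to propose 1000-bit candidates.

## 3 Overparameterization in Theory

We first define the model and then state the general bounds. Their proofs are in §A.1.

### 3.1 Preliminaries

A *predicate* is a function $X\to\{0,1\}$. As in the definition of $k$-expressiveness in [21], we count functions rather than expressions.

**Definition 1 (Learner).** Let $\mathcal G$ be a set of target predicates and $\mathcal H$ a set of candidate predicates. An oracle holds some $g\in\mathcal G$. In each round, a *passive* learner proposes $c\in\mathcal H$. It finishes if $c=g$, and otherwise receives an example $\langle x,g(x)\rangle$ with $c(x)\ne g(x)$. An *active* learner may instead spend a round obtaining $g(x)$ for an input $x$ of its choice.

The learner *solves $\mathcal G$ in $R$ rounds* if it finishes within $R$ rounds for every target and every choice of counterexamples.

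Learners are deterministic, know $\mathcal G$, and have unlimited computing power. Passive learners model ordinary CEGIS. Active learners model synthesis from an executable reference implementation.

**Definition 2 (Plausibility).** A partial function $u$ from $X$ to $\{0,1\}$ is *$R$-plausible* if every set of at most $R$ examples $\langle x,u(x)\rangle$ is consistent with some target.

**Definition 3 (Overparameterization Factor).** Let $\rho(k,N,R)$ be the least real number such that every set of at most $k$ targets on $N$ inputs is solved in $R$ rounds by a passive learner with $|\mathcal H|\le k^{\rho}$. Define $\rho^{\mathrm{act}}(k,N,R)$ likewise for active learners.

In other words, $\rho$ is the ratio between the description lengths of candidates and targets.

### 3.2 Rounds and Expressiveness

We consider sequences of parameters with $k\ge2$ and

$$R\le N,\qquad R/\ln k\to\infty,\qquad R\ln N=k^{o(1)}.\tag{$\star$}$$

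The round budget is thus well above the $\log_2k$ used by unrestricted voting, and well below the $k$ used by exhaustive search. Put

$$J=\frac{\ln(N/\ln k)}{\ln(R/\ln k)}\ \ge\ 1.$$

The quantity $J$ need not be bounded.

**Theorem 1 (Overparameterization Law).** *Under $(\star)$,*

$$(1-o(1))\,J\ \le\ \rho\ \le\ (1+o(1))(2J+1)\qquad\text{and}\qquad\rho^{\mathrm{act}}=(1+o(1))\,J.$$

For example, suppose $\ln N=o(\ln k)$ and $\ln k=N^{o(1)}$, and fix a real $a\ge1$. To finish in $N^{1/a}$ rounds in the worst case, an active learner needs candidates $a+o(1)$ times as long as the targets, and this length suffices.

Both upper bounds use a standard relaxation of majority voting [7, 13, 15], shown in Algorithm 1. Given a set $W$ of targets, call an input *settled* if all but at most an $\varepsilon$ fraction of $W$ agree on it.

> **Algorithm 1** (Vote), with $\varepsilon=(\ln k)/R$. Start with $W=\mathcal G$ and repeat:
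>
> 1. If the learner is active and some input is unsettled, evaluate the target there.
> 2. Otherwise, propose a candidate that takes the majority value of $W$ on every settled input. Stop if it is accepted.
> 3. Remove from $W$ the targets that contradict the reply.

### 3.3 The Extent of Overfitting

The main difficulty is to count the candidates that the active learner might use. They all have the following form.

**Definition 4 (Center).** A predicate $u$ is an *$\varepsilon$-center* of $\mathcal G$ if some distribution $\mu_u$ on $\mathcal G$ satisfies $\Pr_{g\sim\mu_u}[g(x)\ne u(x)]\le\varepsilon$ for every $x\in X$.

**Theorem 2 (Counting Centers).** *Under $(\star)$, with $\varepsilon=(\ln k)/R$, any set of at most $k$ targets on $N$ inputs has at most $k^{(1+o(1))J}$ $\varepsilon$-centers.*

This also answers a question about the *potential for overfitting* $\Omega(\mathsf S,Z)$ of [21], which counts the expressions that fit the examples $Z$ without solving the problem $\mathsf S$. Let $u$ be a total function outside the grammar, and let $\mathsf S$ have the specification $f(x)=u(x)$. Then $u$ is $R$-plausible exactly when $\Omega(\mathsf S,Z)>0$ for every set $Z$ of at most $R$ examples. How many functions can one grammar overfit in this way?

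**Theorem 3 (Extent of Overfitting).** *Under $(\star)$, the maximum number of $R$-plausible total functions, over all sets of at most $k$ targets on $N$ inputs, is $k^{(1+o(1))J}$.*

### 3.4 Helpful Oracles

In [21], a problem is *$m$-learnable* by a learner if *some* oracle leads it to a solution within $m$ queries. Each candidate must fit the earlier examples. Our lower bounds also apply to this notion, because a specification can leave the oracle no choice.

**Theorem 4 (Transfer to $m$-Learnability).** *Suppose that inputs can be named by constants. Consider a learner in the sense of [21] with a budget of $R-1$ queries, and count its final output as a proposal. If it does not solve $\mathcal G$ in $R$ rounds, then some specification satisfied by a member of $\mathcal G$ is not $(R-1)$-learnable by it.*

## 4 Overparameterization in Concrete Grammars

The lower bound in Theorem 1 uses random targets. We now show that familiar grammars behave in the same way. The proofs are in §A.2.

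### 4.1 Circuits

Consider Boolean circuits with $n$ inputs and arbitrary binary gates. These are expressions in which subexpressions may be shared.

**Theorem 5 (Tight Tradeoff for Circuits).** *Let $s\ge4n^2$ and $s^2\le R\le2^n$. Let $t$ be least such that circuits of size at most $s$ can be solved in $R$ rounds using candidate circuits of size at most $t$. For passive and active learners alike,*

$$t=\Theta\!\left(\frac{s\,n}{\log R}\right).$$

In particular, for polynomial $s\ge4n^2$, a learner whose candidates have size $O(s)$ needs $2^{\Omega(n)}$ rounds.

### 4.2 Component-Based Grammars

A component-based grammar contains all well-typed expressions over a finite set of components. The *size* of an expression is its number of component occurrences. In this subsection the targets are the predicates of size at most $s$, learners are passive, and $n,s\ge2$.

**Definition 5 (Independence).** Predicates $e_1,\dots,e_v$ are *independent* if $(e_1(x),\dots,e_v(x))$ takes all $2^v$ values as $x$ varies. The largest number of independent targets is their *dual VC dimension*.

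**Theorem 6 (When Both Costs Are Polynomial).** *For each $n$, let a grammar have $\mathrm{poly}(n)$ components, including `and`, `or` and `not`. The following are equivalent.*

- *Its size-$s$ targets can be solved in $\mathrm{poly}(n,s)$ rounds with candidates of size $\mathrm{poly}(n,s)$.*
- *Its size-$s$ targets have dual VC dimension at most $\mathrm{poly}(n,s)$.*

The six grammars of [21] all contain the Boolean connectives. Equalities has `=`, and Intervals adds the order comparisons. Octagons adds `+` and `-`, Polyhedra adds scalar multiplication, and Polynomials adds general multiplication. Finally, Peano adds `div` and `mod`. We use $n$ integer variables and the integer constants $0,1,2$, so each grammar has at most $n+19$ components.

**Theorem 7 (The Six Grammars).**

1. *Let $n\ge24$, $R\ge2$ and $20\log_2R\le s\le2^{n/12}$. In each of the six grammars, finishing in $R$ rounds requires candidates of size $\Omega\big(sn/(\log n\,\log R)\big)$.*
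2. *In each of the first five grammars, $O(s\log n)$ rounds suffice with candidates that are majority votes of $O(n\log s)$ targets.*
3. *In Peano, even with one variable, finishing in $R$ rounds requires $R\log_2|\mathcal H|\ge2^{\lfloor(s-5)/8\rfloor}$ for $s\ge29$. Hence the number of rounds or the candidate size is $2^{\Omega(s)}$.*

Part 3 uses exponentially long counterexamples. Part 2 holds however long the counterexamples are.

Last, we apply the lower bound to strategies that prefer small expressions. We treat each enumerator as the CEGIS learner itself, so it proposes its first expression that fits the examples.

**Theorem 8 (Small Candidates First).** *Let $n$ be sufficiently large and $5\le s\le n/(13\log_2n)$. Each of the following needs at least $(4/3)^{\lfloor s/5\rfloor}$ rounds on some conjunction of size at most $s$ in Equalities:*

- *enumeration by size in any of the six grammars;*
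- *PLearn over these enumerators, counting the rounds of all threads;*
- *hybrid enumeration over the six grammars with the order $\triangleleft_*$ of [21].*

## 5 Related Work

Our question arises from Padhi et al. [21], whose no-free-lunch theorems count the possible counterexample traces. That count does not depend on which candidates are available. Jha and Seshia [16] vary the counterexamples and the learner's memory.

In learning theory, our rounds are equivalence and membership queries. The adversary of Lemma 1 is classical [2, 4, 13, 15]. Together with the results of Hanneke, Livni and Moran [12], it describes the query complexity of a *given* pair $(\mathcal G,\mathcal H)$. We minimize over $\mathcal H$. The closest tradeoff is due to Hellerstein et al. [14], who relate rounds to candidate size when candidates must be DNF formulas. Our lower bounds count functions, so they apply to every representation.

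The passive upper bounds follow earlier work. Bshouty et al. [7] learn circuits using sampled majorities of size $O(sn/\log n)$. To our knowledge, Theorem 5 is the first proof that this size is necessary. The sufficiency direction of Theorem 6 follows from [12]. Lipton and Young [18] lose a similar factor of $n$ when certifying circuit lower bounds by few examples. For polynomial sizes, the functions in the proof of Theorem 5 show that this loss is needed up to logarithmic factors.

Our constructions borrow from cover-free families [10], Bloom filters [5] and fingerprinting [17]. Theorem 2 can be viewed as extending the space lower bound for approximate membership [9] from sets of a fixed size to arbitrary families. Its proof splits on one coordinate at a time, as in Nayak's bound for random access codes [20]. Bubeck and Sellke [8] prove an analogous need for overparameterization in smooth interpolation, by different methods.

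The choice of oracle matters. With random counterexamples [3], or more generally symmetric ones [6], the targets themselves suffice as candidates for $O(\log k)$ expected rounds.

## 6 Conclusion

Enlarging the target set can only make synthesis harder, but a large candidate set is necessary for a worst-case guarantee of few rounds. We have determined how large it must be.

For passive learners, we do not know whether $2J+1$ can be replaced by $J$. For expression trees without sharing, our bounds on candidate size are only polynomially related. None of our upper bounds limits the time needed to find a candidate.

## A Proofs of Theorems

### A.1 General Bounds (§3)

Write

$$\kappa=\ln k,\qquad\varepsilon=\frac\kappa R,\qquad L=\ln\frac1\varepsilon,\qquad T=\frac N\kappa,\qquad\theta=\frac1{T\ln^2T},$$

so that $J=(\ln T)/L$. Under $(\star)$, the quantities $\kappa$, $L$ and $T$ tend to infinity, and $L=o(\kappa)$.

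Entropies are in nats, and $h$ is the binary entropy function. We use $p\ln(1/p)\le h(p)\le p\ln(e/p)$. In particular,

$$\ln(e/\theta)=(1+o(1))\ln T,\qquad N\,h(\theta)=o(\kappa).\tag{1}$$

**Lemma 1.** *If a passive learner solves $\mathcal G$ in $R$ rounds, then every $R$-plausible partial function is extended by a candidate. If an active learner does so, then every $R$-plausible total function is a candidate.*

*Proof.* Suppose no candidate extends $u$. Answer each proposal $c$ with some $\langle x,u(x)\rangle$ such that $c(x)\ne u(x)$. In the active case, answer each evaluation request $x$ with $u(x)$. Some target agrees with the first $R$ answers. For that target, all these answers are legal and every proposal was wrong. ∎

**Lemma 2.** *If $0<\varepsilon<1/2$, Algorithm 1 solves any set of at most $k$ targets in $R$ rounds.*

*Proof.* A reply at an unsettled input removes more than an $\varepsilon$ fraction of $W$. A counterexample at a settled input contradicts the majority, so it removes at least a $1-\varepsilon$ fraction. After $R$ unsuccessful rounds we would have $|W|\le k(1-\varepsilon)^R<ke^{-\varepsilon R}=1$. But $W$ always contains the target. ∎

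Inputs from earlier replies are settled, so the candidates of Algorithm 1 fit all earlier examples.

**Lemma 3.** *Under $(\star)$, some set of at most $k$ targets has at least $k^{(1-o(1))J}$ $R$-plausible total functions.*

*Proof.* Fix $\delta\in(0,1)$. Put $m=\lfloor(1-\delta)\kappa/L\rfloor$ and $q=m/R$. Then $m=(1-\delta-o(1))\kappa/L$, and eventually $1\le m\le\kappa\le R/2$.

Draw $k$ predicates, setting every value to $1$ independently with probability $q$. Consider a labeling of $R$ distinct inputs with at most $m$ ones. A single draw matches it with probability at least

$$q^m(1-q)^{R-m}\ \ge\ (q/e)^m\ =\ k^{-(1-\delta+o(1))}.$$

The equality holds because $\ln(e/q)=L+\ln L+O(1)$.

There are at most $(2N)^R$ such labelings. The probability that one of them is matched by no draw is therefore at most

$$\exp\big(R\ln(2N)-k^{\delta-o(1)}\big),$$

which is eventually below $1$ by $(\star)$. Fix draws that match all the labelings. Since $R\le N$, every total function with exactly $m$ ones is then $R$-plausible. Their number is

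$$\binom Nm\ \ge\ (N/m)^m\ \ge\ T^m\ =\ k^{(1-\delta-o(1))J}.$$

As $\delta$ was arbitrary, the claim follows. ∎

**Lemma 4.** *Under $(\star)$, there is $\Lambda=(1+o(1))J$ with the following property. Let $B$ be a random bit whose less likely value has probability $p\in[\theta,1/2]$. Let $B'$ be a random bit with $\Pr[B'\ne B\mid B=b]\le\varepsilon$ for both values of $b$. Then $h(p)\le\Lambda\,I(B;B')$.*

*Proof.* By symmetry, assume $\Pr[B=1]=p$. We distinguish two cases.

Suppose $p\ge\varepsilon L$. Fano's inequality gives $I(B;B')\ge h(p)-h(\varepsilon)$. Moreover,

$$\frac{h(\varepsilon)}{h(p)}\le\frac{h(\varepsilon)}{h(\varepsilon L)}\le\frac{L+1}{L(L-\ln L)}=o(1).$$

Thus $h(p)\le(1+o(1))\,I(B;B')$, which suffices because $J\ge1$.

Suppose $p<\varepsilon L$. Put $\alpha=\Pr[B'=1\mid B=1]$ and $\beta=\Pr[B'=1]$. Then $\alpha\ge1-\varepsilon$ and $\beta\le p+\varepsilon\le\varepsilon(L+1)$. Mutual information is the average relative entropy between the conditional and unconditional laws of $B'$. Keeping only the term for $B=1$, we obtain

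$$I(B;B')\ \ge\ p\Big(\alpha\ln\frac1\beta-\ln2\Big)\ \ge\ p\big((1-\varepsilon)(L-\ln(L+1))-\ln2\big)=(1-o(1))\,pL.$$

On the other hand, $h(p)\le p\ln(e/\theta)=(1+o(1))\,p\ln T$ by (1). The ratio is at most $(1+o(1))J$.

In both cases the error terms are independent of $p$, $B$ and $B'$. ∎

**Proof of Theorem 2.** Fix a distribution $\mu_u$ for each center $u$. Given a nonempty set $\mathcal F$ of centers, draw $U$ uniformly from $\mathcal F$, and then draw $G$ from $\mu_U$. We show by induction on $|\mathcal F|$ that

$$\ln|\mathcal F|\ \le\ N\,h(\theta)+\Lambda\,I(U;G).\tag{2}$$

Suppose first that, for every $x$, the less likely value of $U(x)$ has probability below $\theta$. Subadditivity of entropy gives $\ln|\mathcal F|\le N\,h(\theta)$. This includes the case $|\mathcal F|=1$.

Otherwise, choose $x$ where that probability is some $p\ge\theta$, and put $B=U(x)$. Conditioned on either value of $B$, the center $U$ is uniform on a smaller set, and $G$ is still drawn from $\mu_U$. Averaging the two induction hypotheses gives

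$$\ln|\mathcal F|=h(p)+H(U\mid B)\ \le\ h(p)+N\,h(\theta)+\Lambda\,I(U;G\mid B).$$

By Definition 4, the bit $B'=G(x)$ meets the hypothesis of Lemma 4. Hence

$$h(p)\le\Lambda\,I(B;G(x))\le\Lambda\,I(B;G).$$

Since $B$ is a function of $U$, we have $I(B;G)+I(U;G\mid B)=I(U;G)$. This proves (2).

Finally, take $\mathcal F$ to be the set of all centers. Since $I(U;G)\le H(G)\le\kappa$, equations (1) and (2) give $\ln|\mathcal F|\le(1+o(1))J\kappa$. ∎

**Proof of Theorem 1.** Lemmas 1 and 3 give $\rho\ge\rho^{\mathrm{act}}\ge(1-o(1))J$.

The active version of Algorithm 1 proposes a candidate only when every input is settled. That candidate is an $\varepsilon$-center, witnessed by the uniform distribution on $W$. Lemma 2 and Theorem 2 therefore give $\rho^{\mathrm{act}}\le(1+o(1))J$.

For the passive version, draw $2j-1$ members of $W$ independently and uniformly, and take their majority. At a settled input, it differs from the majority of $W$ with probability at most

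$$\binom{2j-1}{j}\varepsilon^j\le(4\varepsilon)^j.\tag{3}$$

Choose $j=\lceil\ln(1/\theta)/(L-\ln4)\rceil$. Then $(4\varepsilon)^j\le\theta$ and $j\le(1+o(1))J+1$. Some draw is wrong on at most $\theta N$ settled inputs. Flipping its values there gives a candidate suitable for step 2.

Each such candidate is determined by $2j-1$ targets and a set of at most $\theta N$ inputs. By (1),

$$|\mathcal H|\le k^{2j-1}e^{Nh(\theta)}\le k^{(1+o(1))(2J+1)}.\qquad∎$$

**Proof of Theorem 3.** Lemma 3 gives the lower bound. By Lemma 1, every $R$-plausible total function is a candidate of the active learner above, which has at most $k^{(1+o(1))J}$ candidates. ∎

**Proof of Theorem 4.** Take an unsuccessful run with target $g$, proposals $c_i$ and counterexamples $\langle x_i,y_i\rangle$. Include a counterexample to the final output, if there is one. Each $c_i$ fits the earlier examples, so the $x_i$ are distinct. Define

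$$\phi(f,x)=\bigwedge_i\Big[\Big(x=x_i\wedge\bigwedge_{j<i}f(x_j)=y_j\Big)\Rightarrow f(x_i)=y_i\Big].$$

The target $g$ satisfies $\phi$. For $f=c_i$, the earlier conjuncts have true conclusions and the later ones have false premises. Thus $c_i$ violates $\phi$ exactly at $x_i$, and every oracle must reply $\langle x_i,y_i\rangle$. By induction, the learner repeats its unsuccessful run under every oracle for $\phi$. ∎

### A.2 Concrete Grammars (§4)

We use three standard facts about circuits [24].

- There is a constant $c_0\ge1$ such that every function of $a$ bits has a circuit of size at most $c_02^a/a$.
- The majority of $j$ bits has a circuit of size $O(j)$.
- Circuits with $n$ inputs and at most $t\ge1$ gates compute at most $2^{O(t\log(t+n))}$ functions.

**Proof of Theorem 5.** We may assume that $n$ is large.

*Upper bound.* Here $\kappa=O(s\log s)$ and $R\ge s^2$, so $4\varepsilon\le R^{-1/3}$. Take $j=\lfloor3n/\log_2R\rfloor+1$. Then $2^n(4\varepsilon)^j<1$. By (3), some majority of $2j-1$ members of $W$ is right on all settled inputs. It has size $O(js)=O(sn/\log R)$, and Lemma 2 applies.

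*Lower bound.* Put $\ell=\lfloor\log_2R\rfloor+1\le n+1$. Let $a$ be the largest integer with $c_0\ell\,2^a/a\le s/2$. Then $2^a/a=\Theta(s/\ell)$. Since $\ell\le\sqrt s$, we have $a=\Omega(\log s)$. Since $s\le2^{n/2}$, we have $a\le2n/3$.

Write an input as $(i,z)\in\{0,1\}^a\times\mathbb F_2^{\,n-a}$. For a matrix $A\in\mathbb F_2^{\,\ell\times(n-a)}$ and a table $\tau:\{0,1\}^a\to\mathbb F_2^{\,\ell}$, consider the predicate $Az=\tau(i)$. The table takes at most $s/2$ gates. The product and the comparison take at most $\ell(n+2)\le s/2$ gates. Hence this predicate is a target.

For each map $\sigma:\{0,1\}^a\to\mathbb F_2^{\,n-a}$, let $u_\sigma$ be the predicate $z=\sigma(i)$. We claim that it is $R$-plausible. Given at most $R$ of its examples, choose $A$ uniformly and set $\tau(i)=A\sigma(i)$. The resulting target accepts every positive example. It accepts a given negative example with probability $2^{-\ell}<1/R$. Some $A$ therefore fits all the examples.

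By Lemma 1, all $2^{(n-a)2^a}$ predicates $u_\sigma$ are candidates, even for an active learner. Thus $t\log(t+n)=\Omega(n2^a)$. If $t\ge sn$, we are done. Otherwise $\log(t+n)=O(a)$, so $t=\Omega(n2^a/a)=\Omega(sn/\log R)$. ∎

An expression is determined by its components in prefix order. Hence $b\ge2$ components give at most $b^t$ expressions of size $t$, and at most $2b^t$ of size at most $t$.

**Lemma 5.** *Let $e_1,\dots,e_v$ be independent, let $1\le m\le2^{v/12}$, and let $(4/3)^\ell>R$. Suppose the targets include all disjunctions of $m$ conjunctions of $\ell$ literals, where a literal is some $e_i$ or its negation. Then a passive learner that solves the targets in $R$ rounds has $\log_2|\mathcal H|\ge mv/12$.*

If each $e_i$ has size at most $s_0$, these disjunctions have size at most $m\ell(s_0+2)$.

*Proof.* A Hamming ball of radius $v/4$ has at most $e^{vh(1/4)}\le2^{5v/6}$ points. Greedy selection therefore gives at least $2^{v/6}$ words in $\{0,1\}^v$ at pairwise distance more than $v/4$. For each word, choose an input on which $(e_1,\dots,e_v)$ takes that value. Call this set of inputs $\Gamma$.

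For each $m$-element set $P\subseteq\Gamma$, let $u_P$ be its indicator function, with domain $\Gamma$. Fix at most $R$ examples of $u_P$. For each $x\in P$, choose $\ell$ indices independently and uniformly, and conjoin the corresponding literals that hold at $x$. This conjunction accepts a given other member of $\Gamma$ with probability at most $(3/4)^\ell<1/R$. Some choice therefore rejects all the negative examples.

The disjunction of these $m$ conjunctions fits all the examples, so $u_P$ is $R$-plausible. No candidate extends two different functions $u_P$. Lemma 1 gives

$$|\mathcal H|\ge\binom{|\Gamma|}{m}\ge(|\Gamma|/m)^m\ge2^{mv/12}.\qquad∎$$

**Proof of Theorem 6.** Let $v$ be the dual VC dimension of the size-$s$ targets, and let $b$ be the number of components.

We use Main Result II of [12]: a class with dual VC dimension $v\ge1$ and Littlestone dimension $d$ can be learned with $O(d)$ counterexamples, using majority votes of $O(v)$ of its members. A class of $k$ predicates has $d\le\log_2k$. This gives $O(s\log b)$ rounds. Majority has polynomial-size formulas over `and` and `or` [23], so the candidates have polynomial size whenever $v$ is polynomial. The case $v=0$ is trivial.

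Conversely, suppose rounds and candidate size are always at most $(ns)^a$, for a fixed integer $a$. Choose $\ell=O(\log(ns))$ such that $s'=\ell(s+2)$ satisfies $(4/3)^\ell>(ns')^a$. Apply Lemma 5, with $m=1$, to the learner for size-$s'$ targets. It gives

$$v/12\le1+(ns')^a\log_2b,$$

so $v$ is polynomial in $n$ and $s$. ∎

**Proof of Theorem 7.**

*Part 1.* The $n$ predicates $x_i=0$ are independent and have size $3$. Put $\ell=\lfloor\log_{4/3}R\rfloor+1$ and $m=\lfloor s/(5\ell)\rfloor$. The hypotheses give $1\le m\le2^{n/12}$, and the targets required by Lemma 5 have size at most $5m\ell\le s$. If all candidates have size at most $t$, that lemma gives

$$1+t\log_2(n+19)\ge mn/12.$$

Since $mn\ge24$ and $m=\Omega(s/\log R)$, the bound follows.

*Part 2.* By the proof of Theorem 6, it suffices to show $v=O(n\log s)$. Each target is determined by the signs of at most $s$ polynomials of degree at most $s$.

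We use the following form of Warren's bound [11]: $M\ge n$ real polynomials of degree at most $D$ in $n$ variables realize at most $(8eDM/n)^n$ sign vectors in $\{-,0,+\}^M$. If $v\ge n$ targets are independent, then

$$2^{v/n}\le8es^2\,(v/n).$$

Hence $v/n=O(\log s)$.

*Part 3.* Put $w=\lfloor(s-5)/8\rfloor\ge3$ and $P=2^w$. By Horner's rule in base two, every integer in $[0,P]$ has an expression of size at most $4w+1$. So `(= (mod x p) r)` has size at most $8w+5\le s$ whenever $0\le r<p\le P$.

Let $M=\lceil2^{P/R}\rceil$. For $0\le a<M$, let $u_a$ be the indicator of $a$ on $\{0,\dots,M-1\}$. Given at most $R$ of its examples, the product of $|x-a|$ over the negative ones is a positive integer below $2^P$. Nair [19] proved that $\operatorname{lcm}(1,\dots,P)\ge2^P$ for $P\ge7$. Hence some $p\le P$ does not divide this product, and so divides none of its factors.

The target $x\equiv a\pmod p$ fits the examples. Thus every $u_a$ is $R$-plausible, and Lemma 1 gives $|\mathcal H|\ge M\ge2^{P/R}$. ∎

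**Proof of Theorem 8.** Take as targets the conjunctions of $\ell=\lfloor s/5\rfloor$ literals over the predicates $x_i=0$. They have size at most $s$ in all six grammars. The target always fits the examples, so no enumerator passes it.

Enumeration by size and PLearn therefore use only candidates of size at most $s$.

Hybrid enumeration first lists the expressions of size one. It then orders the pairs (grammar $a$, size $t$) by $b_a^{\,t}$, where $b_a$ is the number of components of grammar $a$. Every candidate that it proposes thus comes from a pair with $b_a^{\,t}\le(n+19)^s$. Summing over $t$ gives at most $2(n+19)^s$ candidates per grammar.

In all three cases, for large $n$,

$$|\mathcal H|\le12(n+19)^s<2^{n/12}.$$

By Lemma 5 with $m=1$, the learner cannot solve these targets in $R$ rounds for any $R<(4/3)^\ell$. ∎
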